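# Do Local Queries Suffice to Learn Monotone DNF?

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Feldman and Kanade (2013) learned polynomial-size DNF formulas under the uniform distribution in time $n^{O(\log\log n)}$, using membership queries within distance $O(\log n)$ of random examples. They asked whether polynomial time is possible. We answer this question positively for monotone DNF, for which no better bound was known. Our algorithm learns $s$-term monotone DNF to error $\epsilon$ in time $\mathrm{poly}(n,s,1/\epsilon)$, with queries of radius $O(\log(s/\epsilon))$. The starting point is the exact-in-the-ball approach to robust learning, in which local queries are used to match the target on a whole region around an example. We show that, for monotone DNF, this region can be far larger than the query ball. This lets us label correlated pairs of points whose noise rates have small *Euclidean* norm. We then prove that such pairs reveal all the large low-degree Fourier coefficients of any Boolean function. The result extends to unate DNF. The question for unrestricted DNF remains open.

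## 1 Introduction

Monotone DNF is one of the earliest examples of a class that is efficiently learnable with membership queries (Valiant, 1984; Angluin, 1988). The classical algorithm switches off the bits of a positive example until only a term is left. Under the uniform distribution, its queries therefore end up at distance $\Omega(n)$ from the data.

The *local* membership query (LMQ) model of Awasthi et al. (2013) forbids such queries: the learner may only ask for labels near its random examples. With radius $O(\log n)$, they learn decision trees in polynomial time under the uniform distribution, and DNF in time $n^{O(\log\log n)}$. They leave polynomial-time learning of DNF as an open problem. To our knowledge, theirs has remained the best bound even for monotone formulas.

We approach the problem through an idea from robust learning. Gourdeau et al. (2022) use local queries to make a hypothesis agree with the target *everywhere* in a region around each training point, and show that this property carries over to fresh points. Their regions are Hamming balls, and their goal is robustness. We take the region to be the set of all points above an example, and use agreement on it to obtain labels that the learner is not allowed to request.

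### 1.1 Our Contributions

All of our learning results are for the uniform distribution.

**Exactness Beyond the Query Radius.** For a monotone DNF of logarithmic width, we build a dictionary of polynomially many small sets of variables. For almost every example $y$, switching on each of these sets in turn determines the target at *every* point above $y$. Two correlated points both lie above their intersection. We can therefore label them whenever that intersection can be drawn by reweighting uniform examples, which is the case if the noise rates satisfy $\sum_i p_i^2=O(\log n)$. Querying the pair directly would require $\sum_i p_i=O(\log n)$.

**Fourier Search with a Euclidean Noise Budget.** We show that pairs with $\sum_i p_i^2=O(\log n)$ suffice to find, in polynomial time, every Fourier coefficient of logarithmic degree and inverse-polynomial size. The rates are chosen by convex optimization, separately for each candidate set of variables. This part holds for arbitrary Boolean functions.

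**Polynomial-Time Learning of Monotone DNF.** Together, these results give a polynomial-time learner for monotone and unate DNF with query radius $O(\log(s/\epsilon))$. This settles the monotone case of the question of Awasthi et al. (2013), at the radius they ask for. We do not settle the non-monotone case, and our hypothesis is not itself a DNF.

### 1.2 Related Work

**Learning with Local Queries.** Awasthi et al. (2013) grow a set $U$ one variable at a time, for as long as the Fourier weight on its supersets is large. Their superpolynomial factor comes from the bound on the number of sets that survive. We keep this search and change the test applied to $U$. Bary-Weisberg et al. (2020) read terms off the pivotal variables of an example, assuming that every term has "evident" examples. Our dictionary also consists of pivotal variables, but we make no such assumption, and it need not contain the terms.

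**Learning DNF under the Uniform Distribution.** Jackson (1997) learns DNF in polynomial time with unrestricted queries, using the Fourier search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Bshouty et al. (2005) use correlated pairs with a common noise rate, and these pairs are far apart. Kalai et al. (2009) and Feldman (2012) show that the large low-degree coefficients suffice to approximate a DNF. We use Feldman's version as a black box.

From random examples alone, the known algorithms for monotone DNF take quasi-polynomial time (Servedio, 2004; Feldman, 2012). Foroughmand-Araabi and Goliaei (2026) prove a superpolynomial statistical-query lower bound for this class. Local queries thus achieve what statistical queries cannot.

**Techniques.** Describing a function by its minimal positive points above a base point goes back to Angluin (1988) and to the monotone theory of Bshouty (1993). The counting step in Theorem 3 adds a minimal missing fragment to a random set, as in Alweiss et al. (2021) and Park and Pham (2024). The initial restriction to influential variables is due to Servedio (2004).

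## 2 Problem Set-Up

We identify points of $\{0,1\}^n$ with subsets of $[n]$. Random points are uniform unless stated otherwise, and $\log$ has base 2. We count real arithmetic at unit cost.

The target $c$ is a monotone DNF with at most $s$ terms, where $s\ge1$ is known. Terms are subsets of $[n]$, and $c(x)=1$ exactly when $x$ contains a term. We write $c_L$ for the disjunction of the terms of size at most $L$. By a union bound,

$$\Pr_x[c(x)\ne c_L(x)]\le s2^{-L}. \tag{1}$$

**Definition 1 ($\lambda$-LMQ Learning; Awasthi et al., 2013).** The learner receives independent examples $(x,c(x))$ with $x$ uniform. It may also request $c(z)$ for any $z$ within Hamming distance $\lambda$ of one of these examples. With probability at least $1-\delta$, it must output an efficiently evaluable $h$ with $\Pr_x[h(x)\ne c(x)]\le\epsilon$.

Let $f=2c-1$, $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\hat f(S)=\mathbb E[f\chi_S]$, so that $\sum_S\hat f(S)^2=1$.

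For $p\in[0,1]^n$, a *$p$-pair* $(x,x')$ is generated by drawing $x$ uniformly and resampling each coordinate $i$ independently with probability $p_i$. Both points are uniform. For $U\subseteq[n]$, expanding $f\chi_U$ in the Fourier basis gives

$$N_p(U):=\mathbb E\big[f(x)\chi_U(x)\,f(x')\chi_U(x')\big]=\sum_S\hat f(S)^2\prod_{i\in S\triangle U}(1-p_i). \tag{2}$$

## 3 Exactness Beyond the Query Radius

This section shows how to estimate $N_p(U)$ with local queries, even when the two points of a $p$-pair are far apart. Section 3.1 recovers the target above a typical example. Section 3.2 applies this at the intersection of the pair.

### 3.1 Recovering the Target Above an Example

**Definition 2 (Local Extension).** Let $\mathcal A$ be a family of subsets of $[n]$, each of size at most $L$. For $y\subseteq[n]$, define $h_y$ by

$$h_y(u)=1\iff\text{some }F\in\mathcal A\text{ has }F\subseteq u\text{ and }c(y\cup F)=1.$$

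We call $y$ *good* if $c_L(u)\le h_y(u)\le c(u)$ for all $u\supseteq y$.

If $y$ is an example, then $|\mathcal A|$ queries of radius $L$ determine $h_y$.

**Theorem 3.** *Let $L\ge1$ be an integer and let $\zeta,\delta\in(0,1)$. Using 1-local queries and time $\mathrm{poly}(n,s,2^L,1/\zeta,\log(1/\delta))$, one can construct $\mathcal A$ such that, with probability at least $1-\delta$, all but a $\zeta$ fraction of points $y$ are good.*

*Proof.* Put

$$\beta=\frac{\zeta}{s2^{L+1}},\qquad L'=\left\lceil\log\frac s\beta\right\rceil,\qquad N=\left\lceil\frac1\beta\ln\frac{s2^L}{\delta}\right\rceil.$$

For a positive point $z$, let $\mathrm{piv}(z)=\{i\in z: c(z\setminus\{i\})=0\}$. For a negative point, let $\mathrm{piv}(z)=\emptyset$. Every term contained in $z$ contains $\mathrm{piv}(z)$. Hence

$$\Pr_z[\,|\mathrm{piv}(z)|>L'\,]\le s2^{-L'}\le\beta.$$

Start with $\mathcal A=\{\emptyset\}$. Draw $N$ examples $z$ and compute each $\mathrm{piv}(z)$ with 1-local queries. Whenever $|\mathrm{piv}(z)|\le L'$, add to $\mathcal A$ all subsets of $\mathrm{piv}(z)$ of size at most $L$. Then $|\mathcal A|\le1+N2^{L'}$, and the running time is as claimed.

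Let $\mathcal F$ be the family of all subsets of terms of $c_L$, so that $|\mathcal F|\le s2^L$. If $F\in\mathcal F$ has $\Pr_z[F\subseteq\mathrm{piv}(z)]>2\beta$, then each example adds $F$ with probability more than $\beta$. So, except with probability $s2^Le^{-\beta N}\le\delta$,

$$\Pr_z[F\subseteq\mathrm{piv}(z)]\le2\beta\qquad\text{for every }F\in\mathcal F\setminus\mathcal A. \tag{3}$$

Assume (3) from now on.

Call $F$ *minimal for $y$* if $c(y\cup F)=1$ and $c(y\cup F')=0$ for every $F'\subsetneq F$. In that case $F\cap y=\emptyset$ and $F\subseteq\mathrm{piv}(y\cup F)$. For fixed $F$, the map $y\mapsto y\cup F$ is injective on sets disjoint from $F$. Therefore

$$\Pr_y[F\text{ is minimal for }y]\le\Pr_z[F\subseteq\mathrm{piv}(z)].$$

By (3), the fraction of points $y$ for which some member of $\mathcal F\setminus\mathcal A$ is minimal is at most $2\beta s2^L=\zeta$.

Take any other $y$, and let $u\supseteq y$. If $h_y(u)=1$, then $u$ contains a positive point $y\cup F$, so $c(u)=1$ by monotonicity. If $c_L(u)=1$, let $T\subseteq u$ be a term of $c_L$. Since $c(y\cup T)=1$, some $F\subseteq T$ is minimal for $y$. This $F$ belongs to $\mathcal F$, and hence to $\mathcal A$, so $h_y(u)=1$. Thus $y$ is good. ∎

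**Remark 4.** When $c$ has width at most $L$, a good $y$ gives $h_y=c$ on all points above $y$. In the language of robust learning, $h_y$ has zero exact-in-the-ball loss at $y$ against an adversary who may switch on any number of bits. Gourdeau et al. (2022, Theorem 1) show that queries cannot reach beyond their radius in the distribution-free setting. Here the uniform distribution lets us learn from other examples where to look around $y$.

### 3.2 Labelling Correlated Pairs

**Theorem 5.** *Let $B\ge1$, let $\xi,\delta\in(0,1)$, and put $L=\lceil\log(16s/\xi)\rceil$. Given $U\subseteq[n]$ and $p\in[0,1]^n$ with $\|p\|_2^2\le B$, one can estimate $N_p(U)$ within $\xi$, with probability at least $1-\delta$. This takes $L$-local queries and time $\mathrm{poly}(n,s,e^B,1/\xi,\log(1/\delta))$.*

*Proof.* Apply Theorem 3 with $\zeta=\xi^2e^{-B/4}/64$ and failure probability $\delta/2$, and assume that it succeeds.

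In a $p$-pair, $(x_i,x_i')$ takes each of the values $(0,0)$ and $(1,1)$ with probability $1/2-p_i/4$. It takes each of the other two values with probability $p_i/4$. The intersection $y=x\cap x'$ therefore has density

$$w(y)=\prod_{i=1}^n\Big(1-\frac{p_i}2(2y_i-1)\Big)$$

relative to the uniform distribution, and

$$\mathbb E_y[w(y)^2]=\prod_{i=1}^n\Big(1+\frac{p_i^2}4\Big)\le e^{B/4}. \tag{4}$$

The conditional law of the pair given $y$ is easy to sample, coordinate by coordinate. If $y_i=1$, both bits are 1. If $y_i=0$, each of $(1,0)$ and $(0,1)$ has probability $p_i/(2+p_i)$, and otherwise both bits are 0.

Draw a fresh uniform example $y$ and query $y\cup F$ for every $F\in\mathcal A$. Sample $(x,x')$ from the conditional law given $y$, and form

$$X=w(y)\,\big(2h_y(x)-1\big)\chi_U(x)\,\big(2h_y(x')-1\big)\chi_U(x').$$

No query is made at $x$ or $x'$.

Because of the factor $w(y)$, the mean of $X$ is the expectation in (2) over a true $p$-pair, with $2h_{x\cap x'}-1$ in place of $f$. This replacement changes nothing if $x\cap x'$ is good and $c$ agrees with $c_L$ at both $x$ and $x'$. By Cauchy–Schwarz, (4) and (1), these conditions fail with probability at most

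$$\mathbb E_y\big[w(y)\mathbf 1[y\text{ is not good}]\big]+2s2^{-L}\le e^{B/8}\sqrt\zeta+\frac\xi8=\frac\xi4.$$

Hence $|\mathbb E X-N_p(U)|\le\xi/2$.

Also $\mathbb E X^2\le e^{B/4}$ by (4). The median of $O(\log(2/\delta))$ averages, each over $O(e^{B/4}/\xi^2)$ independent copies of $X$, is within $\xi/2$ of $\mathbb E X$ with probability at least $1-\delta/2$. ∎

**Remark 6.** If the budget $B$ is spread evenly over $v\ge B$ coordinates, the expected distance between $x$ and $x'$ is $\sqrt{vB}/2$. This can be polynomial in $n$ while the queries have logarithmic radius.

## 4 Fourier Search with a Euclidean Noise Budget

We now show that the estimates of Theorem 5 locate the large Fourier coefficients. Throughout this section, $f:\{0,1\}^n\to\{-1,1\}$ is arbitrary.

Fix an integer $k\ge0$, a threshold $\theta\in(0,1)$, a number $D\ge1$ and a set $V\subseteq[n]$ with $|V|\le D^2$. Define

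$$\Lambda=4\ln\frac1\theta+k+3,\qquad\tau=e^{-\Lambda},\qquad R=\sqrt{\Lambda+1},$$

$$B=\Lambda+k+2,\qquad\xi=\frac{\tau}{16RD}. \tag{5}$$

**Theorem 7.** *Suppose that an oracle returns $N_p(U)$ within $\xi$ whenever $\|p\|_2^2\le B$. Then, in time $\mathrm{poly}(n,D,2^k,1/\theta)$, one can output a list containing every $S\subseteq V$ with $|S|\le k$ and $|\hat f(S)|\ge\theta$.*

The proof tests each candidate set against the noise that does the most damage to it. Let

$$K=\{t\in\mathbb R^V:t\ge0,\ \|t\|_2\le R\},\qquad t(S)=\sum_{i\in S\cap V}t_i.$$

For $U\subseteq V$, put

$$M(U,t)=\sum_{S\supseteq U}\hat f(S)^2e^{-t(S)},\qquad m(U)=\min_{t\in K}M(U,t).$$

For $t\in K$, we have $0\le M(U,t)\le1$. Enlarging $U$ can only decrease $M(U,t)$, and hence $m(U)$. The function $M(U,\cdot)$ is convex, and

$$\frac{\partial}{\partial t_i}M(U,t)=-M(U\cup\{i\},t)\qquad(i\in V). \tag{6}$$

### 4.1 Few Sets Survive the Worst Noise

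We first check that subsets of a large coefficient survive. We then bound the total number of survivors.

**Lemma 8.** *If $S\subseteq V$, $|S|\le k$ and $|\hat f(S)|\ge\theta$, then $m(U)\ge2\tau$ for every $U\subseteq S$.*

*Proof.* For $t\in K$, Cauchy–Schwarz gives $t(S)\le R\sqrt k\le(\Lambda+1+k)/2$. Thus

$$M(U,t)\ge\theta^2e^{-(\Lambda+1+k)/2}=e^{1-\Lambda}\ge2\tau.$$

∎

**Lemma 9.** *At most $e^{3\Lambda}$ sets $U\subseteq V$ satisfy $m(U)\ge\tau$.*

*Proof.* Consider the potential

$$\Psi(U)=\min_{t\in K}\,M(U,t)\,e^{\|t\|_2^2/2},$$

which satisfies $m(U)\le\Psi(U)\le1$. We claim that

$$m(U)\ge\tau\quad\Longrightarrow\quad\sum_{i\in V\setminus U}\Psi(U\cup\{i\})^2\le\Lambda\,\Psi(U)^2. \tag{7}$$

Fix such a $U$, and let $t$ attain the minimum defining $\Psi(U)$. Let $\nu$ be the distribution on sets $S\supseteq U$ given by $\nu(S)=\hat f(S)^2e^{-t(S)}/M(U,t)$. For $i\in V$, set

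$$\gamma_i=\Pr_{S\sim\nu}[i\in S]=\frac{M(U\cup\{i\},t)}{M(U,t)}.$$

By (6), the $i$th partial derivative of $\ln M(U,\cdot)+\|\cdot\|_2^2/2$ at $t$ is $t_i-\gamma_i$. Decreasing a positive coordinate of $t$ stays inside $K$, so minimality forces $t_i\le\gamma_i$ when $t_i>0$. The same inequality is trivial when $t_i=0$. Jensen's inequality now gives

$$\|t\|_2^2\le\langle\gamma,t\rangle=\mathbb E_\nu[t(S)]\le\ln\mathbb E_\nu\big[e^{t(S)}\big]=\ln\frac{M(U,0)}{M(U,t)}\le\ln\frac1\tau=\Lambda.$$

Since $\Lambda<R^2$, a small increase of any coordinate also stays inside $K$. Minimality therefore forces $t_i\ge\gamma_i$ as well. Thus $t=\gamma$ and $\|\gamma\|_2^2\le\Lambda$.

Using the same $t$ for the set $U\cup\{i\}$, we obtain

$$\Psi(U\cup\{i\})\le M(U\cup\{i\},t)\,e^{\|t\|_2^2/2}=\gamma_i\Psi(U).$$

Squaring and summing over $i$ proves (7).

Now let $\mathcal H_j=\{U\subseteq V:|U|=j,\ m(U)\ge\tau\}$ and $a_j=\sum_{U\in\mathcal H_j}\Psi(U)^2$. For $j\ge1$, each member of $\mathcal H_j$ has $j$ subsets of size $j-1$, and all of them lie in $\mathcal H_{j-1}$. Hence

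$$j\,a_j\le\sum_{U\in\mathcal H_{j-1}}\ \sum_{i\in V\setminus U}\Psi(U\cup\{i\})^2\le\Lambda a_{j-1}.$$

As $a_0\le1$, we get $a_j\le\Lambda^j/j!$ and $\sum_ja_j\le e^\Lambda$. Every set with $m(U)\ge\tau$ contributes at least $\tau^2$ to this sum. There are therefore at most $e^\Lambda/\tau^2=e^{3\Lambda}$ such sets. ∎

### 4.2 Finding the Worst Noise

**Lemma 10.** *With the oracle of Theorem 7, for any $U\subseteq V$ with $|U|\le k$, one can compute $m(U)$ within $\tau/2$ in time $\mathrm{poly}(n,D,1/\tau)$.*

*Proof.* Let $t\in K$, and let $W\subseteq V$ have size at most $k+1$. Choose $p_i=1$ on $W$, $p_i=1-e^{-t_i}\le t_i$ on $V\setminus W$, and $p_i=0$ elsewhere. Then $\|p\|_2^2\le k+1+R^2=B$, and (2) gives

$$M(W,t)=e^{-t(W)}N_p(W).$$

So the oracle estimates $M(W,t)$ within $\xi$. We clip each estimate to $[0,1]$. By (6), we can estimate both $G(t):=M(U,t)$ and every coordinate of $\nabla G(t)$ within $\xi$. The estimated gradient has Euclidean norm at most $D$.

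Run projected gradient descent for $J=\lceil(8RD/\tau)^2\rceil$ steps, with step size $\eta=R/(D\sqrt J)$. That is, set $t^1=0$, let $v^j$ be the estimated gradient at $t^j$, and let $t^{j+1}$ be the Euclidean projection of $t^j-\eta v^j$ onto $K$. The projection sets negative coordinates to zero and then rescales if necessary.

Let $t^*$ minimize $G$ on $K$. Projection does not increase distances to points of $K$, so

$$\|t^{j+1}-t^*\|_2^2\le\|t^j-t^*\|_2^2-2\eta\langle v^j,t^j-t^*\rangle+\eta^2D^2.$$

Summing over $j$ gives $\sum_{j\le J}\langle v^j,t^j-t^*\rangle\le RD\sqrt J$. By convexity, and since $\|t^j-t^*\|_1\le2RD$,

$$\min_{j\le J}G(t^j)-m(U)\le\frac1J\sum_{j\le J}\langle\nabla G(t^j),t^j-t^*\rangle\le\frac{RD}{\sqrt J}+2RD\xi\le\frac\tau4.$$

Output the smallest estimate of $G(t^j)$. It is within $\tau/4+\xi\le\tau/2$ of $m(U)$. ∎

*Proof of Theorem 7.* Let $\mathcal L_0=\{\emptyset\}$. For $j=1,\dots,k$, apply Lemma 10 to every set $U\cup\{i\}$ with $U\in\mathcal L_{j-1}$ and $i\in V\setminus U$. Put the set in $\mathcal L_j$ if the estimate is at least $3\tau/2$. Output $\bigcup_j\mathcal L_j$.

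By Lemma 8 and induction on size, the output contains all subsets of every required $S$. Each accepted set has $m(U)\ge\tau$, so Lemma 9 bounds the number of tests by $D^2(1+e^{3\Lambda})$. Finally, $e^\Lambda=e^{k+3}\theta^{-4}$, which gives the stated running time. ∎

## 5 Learning Monotone DNF in Polynomial Time

We can now prove the main result.

**Theorem 11.** *Under the uniform distribution, $s$-term monotone DNF formulas are learnable to error $\epsilon\in(0,1/2)$ in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$, using $O(\log(s/\epsilon))$-local membership queries.*

*Proof.* Set

$$k=\Big\lfloor\log\frac{8s}\epsilon\Big\rfloor,\qquad\theta=\frac{\epsilon}{10(2s+1)},\qquad D=\frac2\theta.$$

The algorithm has three stages, each allowed failure probability $\delta/3$.

*Selecting variables.* Let $\partial_if(x)=\big(f(x\cup\{i\})-f(x\setminus\{i\})\big)/2$, which is nonnegative by monotonicity. For $i\in S$,

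$$|\hat f(S)|=\big|\mathbb E[\partial_if\cdot\chi_{S\setminus\{i\}}]\big|\le\mathbb E[\partial_if]=\hat f(\{i\}).$$

Estimate each $\hat f(\{i\})$ within $\theta/4$ from random examples. Let $V$ consist of the variables whose estimate is at least $3\theta/4$. Then $V$ contains every $S$ with $|\hat f(S)|\ge\theta$. Each $i\in V$ has $\hat f(\{i\})\ge\theta/2$, so $|V|\le D^2$ by Parseval's identity.

*Finding the large coefficients.* Run the algorithm of Theorem 7, and answer each oracle call by Theorem 5 with fresh examples. With correct answers, the number of calls is at most a known polynomial $P$. Give each call failure probability $\delta/(3P)$, and stop if more than $P$ calls are attempted.

By (5), $B=O(\log(s/\epsilon))$ and $1/\xi=\mathrm{poly}(s/\epsilon)$. This stage therefore takes polynomial time, and its query radius is

$$L=\lceil\log(16s/\xi)\rceil=O(\log(s/\epsilon)).$$

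The resulting list contains every $S$ with $|S|\le k$ and $|\hat f(S)|\ge\theta$.

*Building the hypothesis.* Estimate each listed coefficient within $\theta/4$ from random examples. Keep the estimates of magnitude at least $\theta/2$, and set all other coefficients to zero. This vector has at most $16/\theta^2$ nonzero entries, and it is within $\theta$ of $\hat f$ on every set of size at most $k$.

Theorem 13 in the appendix, with $\epsilon'=\epsilon/8$, now gives a function $g$ with

$$\mathbb E|f-g|\le5\theta(2s+1)+\epsilon/2=\epsilon.$$

Output $h=\mathbf 1[g\ge0]$. Wherever $h\ne c$ we have $|f-g|\ge1$, so $h$ has error at most $\epsilon$. ∎

A DNF is *unate* if no variable occurs both negated and unnegated. The learner need not know the signs.

**Corollary 12.** *Under the uniform distribution, $s$-term unate DNF formulas are learnable in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$, using $O(\log(s/\epsilon))$-local membership queries.*

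*Proof.* Consider the learner of Theorem 11 with parameters $\epsilon/2$ and $\delta/3$. Every point whose label it sees is an example, a neighbour of an example, or a point $y\cup F$, where $|F|\le L$ and $F$ is chosen independently of the example $y$. Let $Q$ be a polynomial bound on the number of these points, counting all neighbours of every example. Each of them has density at most $2^L$ relative to the uniform distribution. The learner therefore sees a label in a fixed set of measure $\beta$ with probability at most $Q2^L\beta$. Put $\beta=\min\{\epsilon/2,\ \delta/(3Q2^L)\}$.

For a unate target, $|\hat f(\{i\})|$ is the probability that flipping bit $i$ changes the label. When it is nonzero, the sign of $\hat f(\{i\})$ gives the orientation of the variable. Estimate all these coefficients within $\beta/n$ on a separate sample, with failure probability $\delta/3$. Complement the variables with negative estimates. This preserves Hamming distances and the uniform distribution.

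Every variable that now occurs negated has influence at most $\beta/n$. Resampling all such variables changes the label with probability at most $\beta$. Some fixing of them therefore gives an $s$-term monotone DNF $c'$ within distance $\beta$ of the target.

Run the learner. Except with probability $\delta/3$, its execution is identical to an execution with target $c'$. Its error is thus at most $\epsilon/2+\beta\le\epsilon$, with probability at least $1-\delta$. ∎

## 6 Conclusion

Queries of logarithmic radius are enough to learn monotone DNF in polynomial time under the uniform distribution. Agreement with the target above a typical example gives access to correlated pairs under a Euclidean noise budget, and that budget suffices for Fourier search.

Three questions remain.

1. Does Theorem 11 hold for all DNF formulas? Since Theorem 7 applies to every Boolean function, an analogue of Theorem 5 would suffice. Our proof of that theorem relies on monotonicity.
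2. Can the radius be made constant for monotone DNF? The dictionary already needs only 1-local queries, and the larger radius is used only to construct $h_y$.
3. Can the learner output a monotone DNF, or work under all log-Lipschitz distributions?

## A Useful Results

The following statement combines Theorems 3.8 and 4.1 of the arXiv version of Feldman (2012), specialized to the uniform distribution.

**Theorem 13 (Feldman, 2012).** *Let $f:\{0,1\}^n\to\{-1,1\}$ be computed by an $s$-term DNF. Let $\epsilon',\theta,\delta\in(0,1)$ and $k=\lfloor\log(s/\epsilon')\rfloor$. Suppose that we are given a vector $\tilde f$, indexed by sets of size at most $k$, with $O(1/\theta^2)$ nonzero entries and with $|\tilde f(S)-\hat f(S)|\le\theta$ for all $|S|\le k$. Then a randomized algorithm, running in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ and making no queries to $f$, outputs an efficiently evaluable $g:\{0,1\}^n\to[-1,1]$ such that, with probability at least $1-\delta$,*

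$$\mathbb E|f-g|\le5\theta(2s+1)+4\epsilon'.$$
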